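# On the existence of robust implementations of hybrid control systems with overlapping flow and jump sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid control system can be robust to measurement noise and actuator disturbances although none of its deterministic implementations is. We show how any overlap between the flow and jump sets, however thin, can be used to remove this difficulty. Consider a system with locally Lipschitz maps, an invariant state space and overlapping sets, which is forward complete from a compact set $K$ of dimension at most $d$. An explicit implementation, with two additional scalar states and $d+1$ parameters, is robust for $K$ for almost every admissible choice of the parameters. That is, on bounded horizons every slightly perturbed solution is close to a noise-free solution of the same implementation from a nearby point of $K$. No point of $K$ is excluded and no transversality is assumed. Moreover, from each point of $K$, vanishing perturbations can produce at most $d+1$ solutions over the whole infinite horizon, and this bound is optimal. Without additional states, a robust implementation may not exist. If no solution returns to a point of the overlap, a generic switching function provides one, and the optimal bound becomes $2^d$. Finally, for a generic switching function, uniform global asymptotic stability of a compact set for the implementation is automatically robust.

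*Notation*: $\mathbb B$ is the closed unit ball, $\overline S$ is the closure of $S$, and $|x|_S$ is the distance from $x$ to $S$. The fractional part of $s\in\mathbb R$ is $\{s\}$. Smooth means $C^\infty$. For an integer $d\ge0$, a set has *dimension at most $d$* if its $(d+1)$-dimensional Hausdorff measure is zero; every subset of $\mathbb R^n$ has dimension at most $n$. A property is *generic* if it holds on a countable intersection of open dense sets.

## 1. INTRODUCTION

We consider hybrid control systems in the Hybrid Inclusions framework of [1]; the basic notions are recalled in Appendix A. The closed loop $\mathcal H=(\mathcal C,f,\mathcal D,g)$ has state $x\in\mathbb R^n$ and is given by
$$
\mathcal H:\ \begin{cases}\dot x=f(x), & x\in\mathcal C,\\ x^+=g(x), & x\in\mathcal D.\end{cases}\tag{1}
$$
Under the hybrid basic conditions, each slightly perturbed solution of (1) is close to some nominal solution [2]. In general (1) has many nominal solutions from one point, whereas a real controller must select one.

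Baños, Davó and Cánovas [3] called such a selection an *implementation* and asked whether it inherits robustness. They gave two robust systems, one of them a reset control loop, with no robust implementation. They also proposed a sufficient condition, strong robustness, which in their examples requires discarding the initial conditions that lead to grazing or lie in an unobservable subspace.

Related work gives continuous or lower semicontinuous dependence on initial conditions under transversality or similar hypotheses [4, 5, 6], and also necessary conditions for it [7]. The gap between upper and lower semicontinuous solution concepts is studied in [8]. The limits of solutions under vanishing noise are the solutions of the Krasovskii regularization [9]. These works do not say whether a system can be implemented robustly on a prescribed set when discontinuous dependence is unavoidable there, or how much influence must then be left to the noise.

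We answer both questions for systems with locally Lipschitz maps, an invariant state space, and overlapping flow and jump sets. Overlap can always be obtained by an arbitrarily small enlargement of $\mathcal C$. Let $K$ be a compact set of dimension at most $d$ from which $\mathcal H$ is forward complete.

* There is an implementation with two additional states that is robust for $K$ in the sense of [3]. At every point of $K$, vanishing noise can choose among at most $d+1$ complete solutions, regardless of the number of jumps (Theorem 4.1).
* The number $d+1$ is optimal. No controller of this class that globally stabilizes $d$ angles can be implemented with fewer (Propositions 3.3 and 3.4).
* Without additional states, a robust implementation may not exist. It exists if no solution from $K$ visits a point of $\mathcal C\cap\mathcal D$ twice, and the optimal number is then $2^d$ (Proposition 3.3 and Theorem 5.1).
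* For a generic switching function, every global $\mathcal{KL}$ estimate for the implementation also holds for the closed system that it implements (Theorem 5.2). Asymptotic stability with zero robustness, a main motivation for regularization in [1], is in this sense exceptional.

Several ingredients have precedents. Clocks were used against measurement errors in [10]. Topological bounds on the discontinuities of motion planners appear in [11], and lists of size $d+1$ arise from covering arguments in replicable learning [12]. Using the values of a polynomial as $(d+1)$-wise independent parameters goes back to [13]. Section 5 adapts the category argument of [14] and the counting behind multijet transversality [15].

Section 2 fixes the setting. Section 3 defines implementations and shows by two examples what they cannot achieve. Section 4 contains the main result, and Section 5 treats implementations without additional states.

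## 2. Preliminaries and background

Let $X=\mathcal C\cup\mathcal D$. We use two assumptions.

**(A1)** $\mathcal C$ and $\mathcal D$ are closed, $f,g:\mathbb R^n\to\mathbb R^n$ are locally Lipschitz, $g(\mathcal D)\subset X$, and solutions of $\dot x=f(x)$ starting in $X$ remain in $X$ as long as they exist.

**(A2)** (Overlap) The interiors of $\mathcal C$ and $\mathcal D$ relative to $X$ cover $X$. Equivalently, $\overline{X\setminus\mathcal C}\cap\overline{X\setminus\mathcal D}=\varnothing$.

If (A1) holds, then (A2) holds after replacing $\mathcal C$ by $(\mathcal C+r\mathbb B)\cap X$, for any $r>0$. Both examples of [3] satisfy (A1).

A *$\delta$-solution* of (1) is a solution of
$$
\begin{cases}\dot x=f(x+e_1)+e_2, & x+e_1\in\mathcal C,\\ x^+=g(x+e_1)+e_3, & x+e_1\in\mathcal D,\end{cases}\tag{2}
$$
for some measurable signals $e_1,e_2,e_3$ with values in $\delta\mathbb B$. We call $x+e_1$ the *measured state*. This model covers measurement noise and actuator disturbances [3].

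**Definition 2.1** (Robustness, [3]) *A system that is forward complete from a compact set $K$ is robust for $K$ if, for all $\varepsilon>0$ and $(T,J)$, there is $\delta>0$ such that every maximal $\delta$-solution from $K+\delta\mathbb B$ is $(T,J,\varepsilon)$-close to a solution from $K$.*

It is convenient to use a metric. A compact hybrid arc $\phi$ consists of finitely many *segments* $\gamma_j(t)=\phi(t_j+t,j)$, $0\le t\le\tau_j$, where $\tau_j=0$ is allowed. Extend each segment as a constant for $t>\tau_j$. For compact arcs with the same number of jumps, put
$$
\rho(\phi,\phi')=\sum_j|\tau_j-\tau_j'|+\max_j\sup_{t\ge0}\|\gamma_j(t)-\gamma_j'(t)\|,
$$
and put $\rho=\infty$ otherwise. Distances and limits of compact arcs refer to $\rho$.

An *initial piece* of an arc is its restriction up to some point of its domain. If $\rho(\phi,\phi')\le\varepsilon$, every initial piece of $\phi$ is within $\varepsilon$ of an initial piece of $\phi'$. A compact arc *has horizon* $(T,J)$ if its domain lies in $[0,T]\times\{0,\dots,J\}$.

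We prove robustness in the following form, which implies Definition 2.1 for the systems constructed below (Appendix A).

**(R)** For all $\varepsilon>0$ and $(T,J)$ there is $\delta>0$ such that every $\delta$-solution with horizon $(T,J)$ from $K+\delta\mathbb B$ is within $\varepsilon$ of a compact solution from $K$.

The next lemma is a version of the compactness theorem of [2]. A proof is given in Appendix A.

**Lemma 2.2** *Consider a system with closed flow and jump sets and locally Lipschitz maps, forward complete from a compact set $K$. Let $\delta_i\to0$, and let $\phi_i$ be $\delta_i$-solutions from $K+\delta_i\mathbb B$ with a common horizon. Then a subsequence converges to a solution from $K$.*

In particular, the solutions from $K$ with a given horizon form a compact set.

## 3. Limits on the robustness of implementations

### 3.1. Implementations and their outcomes

**Definition 3.1** (Implementation) *An implementation of $\mathcal H$ is a hybrid system $\mathcal I$ with state $(x,\eta)\in\mathbb R^n\times\mathbb R^k$, together with a value $\eta_0$, such that for each $\xi\in X$ there is exactly one maximal solution from $(\xi,\eta_0)$, and its $x$-component is a maximal solution of $\mathcal H$. It is static if $k=0$. It is robust for $K$ if it is robust for $K\times\{\eta_0\}$.*

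The implementations of [3] are static. Some overlap is needed even if additional states are allowed. In the first example of [3], the solutions from points just above and just below the grazing initial condition are unique and far apart, so no implementation is robust for that point.

**Definition 3.2** (Outcome) *A complete solution of $\mathcal H$ from $\xi$ is an outcome of $\mathcal I$ at $\xi$ if each of its initial pieces is a limit of $x$-components of $\delta_i$-solutions of $\mathcal I$ from $(\xi,\eta_0)+\delta_i\mathbb B$, with $\delta_i\to0$. The number of outcomes is $N_{\mathcal I}(\xi)$.*

Outcomes correspond to the Hermes solutions of [9].

A *closed extension* of $\mathcal I$ is a system with the same maps, assumed locally Lipschitz, whose flow and jump sets are closed and contain those of $\mathcal I$. If a closed extension $\mathcal R$ is forward complete from $(\xi,\eta_0)$, then
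$$
N_{\mathcal I}(\xi)\le\text{the number of maximal solutions of $\mathcal R$ from }(\xi,\eta_0).\tag{3}
$$
Indeed, finitely many distinct outcomes have initial pieces none of which extends another. By Lemma 2.2, each of these pieces is the $x$-component of a solution of $\mathcal R$, and no maximal solution extends two such solutions.

### 3.2. A simple example

Fix $d\ge1$. For $(r,y)\in\mathbb R\times\mathbb R^d$ and $\Lambda(t)=\max\{0,1-|t|\}$, put
$$
q(r,y)=\sum_{i=1}^d\big(y_i\Lambda(r-6i+4)+\Lambda(r-6i+1)\big).
$$
Let $\kappa$ be a Lipschitz function equal to $6i$ on $[6i-5,6i]$ for $i=1,\dots,d$. Consider
$$
\begin{cases}\dot r=1,\quad \dot y=0, & q(r,y)\le2/3,\\ r^+=\kappa(r),\quad y^+=y, & q(r,y)\ge1/3,\end{cases}\tag{4}
$$
with $K=\{0\}\times[0,1]^d$. This system is forward complete and satisfies (A1) and (A2).

A maximal solution from $K$ goes through $d$ stages and then flows forever. Stage $i$ starts at $r=6i-6$ and ends with a jump of one of two kinds:

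* an *early* jump, after a time at most $8/3$, which requires $y_i\ge1/3$;
* a *late* jump, after a time in $[13/3,14/3]$, which requires $y_i\le2/3$.

Since $r$ increases strictly, no solution from $K$ visits a point twice.

**Proposition 3.3**

*(a) Every implementation of (4) has $N_{\mathcal I}(\xi)\ge d+1$ at some $\xi\in K$.*

*(b) Every static implementation of (4) has $N_{\mathcal I}(\xi)\ge2^d$ at some $\xi\in K$.*

*(c) If $d=1$ and $\kappa$ is replaced by $0$, no static implementation is robust for any compact set containing $K$.*

**Proof.** (a) For a pattern $a\in\{\text{early},\text{late}\}^d$, let $S_a$ be the closure of the set of $y\in[0,1]^d$ whose implemented solution has pattern $a$. These sets cover the cube, and none meets two opposite faces. By Lebesgue's covering theorem (Appendix B), some $y^*$ lies in $d+1$ of them. For each such $a$, take implemented solutions with pattern $a$ whose initial points tend to $(0,y^*)$ and whose jump times converge. Their limit is an outcome with pattern $a$.

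(b) Let $S_i^e$ and $S_i^l$ be the closures of the sets of $y\in[0,1]^d$ for which the implemented solution from $(6i-6,y)$ jumps early and late, respectively. The function $|y|_{S_i^l}-|y|_{S_i^e}$ is nonpositive on the face $y_i=0$ and nonnegative on the face $y_i=1$. By the Poincaré–Miranda theorem, these $d$ functions have a common zero $y^*$. Since $S_i^e\cup S_i^l$ is the whole cube, $y^*\in S_i^e\cap S_i^l$ for all $i$.

Given any pattern $a$, choose $y^i$ near $y^*$ that produces the decision $a_i$ in stage $i$. Start at $(0,y^*)$, and during stage $i$ apply
$$
e_1=(0,y^i-y^*),\qquad e_2=0,\qquad e_3=-e_1.
$$
The measured state can then follow the implemented solution from $(6i-6,y^i)$, which gives a perturbed solution with pattern $a$. Letting $y^i\to y^*$, with convergent jump times, gives an outcome with pattern $a$.

(c) Every jump now leads to $(0,y)$. Hence the jump times of any noise-free solution with at least three jumps satisfy $t_3-t_2=t_2-t_1$.

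For every $\delta>0$, the construction in (b) gives a complete $\delta$-solution from $K$ whose second jump is early and whose third jump is late. It satisfies $t_3\le14$ and $(t_3-t_2)-(t_2-t_1)\ge5/3$. A solution that is $(15,3,1/3)$-close to it has its first three jump times within $1/3$ of these. This changes the last expression by less than $4/3$, so no noise-free solution is that close. $\Box$

### 3.3. A hybrid control system example

Consider a mechanism with $d$ revolute joints, and a hybrid controller that drives all its angles to zero. Let $\alpha:X\to\mathbb T^d=\mathbb R^d/\mathbb Z^d$ give the angles, which do not change at jumps. Let $K$ consist of all values of the angles, with the other states fixed. Global asymptotic stability is uniform on compact sets [1, Ch. 7], so it implies the convergence assumed below.

**Proposition 3.4** *Let $\mathcal H$ satisfy (A1) and be forward complete from a compact set $K\subset X$. Let $\alpha:X\to\mathbb T^d$ be continuous, satisfy $\alpha\circ g=\alpha$ on $\mathcal D$, and map $K$ homeomorphically onto $\mathbb T^d$. Suppose that $\alpha(\phi(t,j))\to0$ as $t+j\to\infty$, uniformly over the solutions from $K$. Then every implementation has $N_{\mathcal I}(\xi)\ge d+1$ at some $\xi\in K$.*

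**Proof.** For $y\in\mathbb R^d$, let $\xi(y)\in K$ be the point with angles $y$ modulo $\mathbb Z^d$. If $\phi$ is a complete solution from $\xi(y)$, then $\alpha\circ\phi$ has a unique lift to $\mathbb R^d$ starting at $y$. Once $t+j$ exceeds a constant independent of $\phi$ and $y$, this lift stays in one cube $k+(-1/4,1/4)^d$ with $k\in\mathbb Z^d$. Call $k$ the *winding* of $\phi$, and let $k(y)$ be the winding of the implemented solution.

Let $y_i\to y$. Restrict the implemented solutions from $\xi(y_i)$ to $t,j\le M$, and apply Lemma 2.2 for $M=1,2,\dots$. Along a diagonal subsequence all these restrictions converge, and their limits form an outcome at $\xi(y)$. The lifts converge too. Hence, along this subsequence, $k(y_i)$ is eventually equal to the winding of that outcome.

It follows that $k$ is bounded on $[0,1]^d$. Since $k(y)-y$ is $\mathbb Z^d$-periodic, $\|k(y)-y\|\le R$ for some $R$. The closures of the level sets of $k$ therefore have diameter at most $2R$, and finitely many of them cover a cube of side $2R+1$. By Lebesgue's covering theorem, some $y$ lies in $d+1$ of these closures. The preceding paragraph gives outcomes at $\xi(y)$ with $d+1$ different windings. $\Box$

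## 4. A robust implementation with two additional states

### 4.1. The implementation

Assume (A1) and (A2). Choose a smooth $\ell:\mathbb R^n\to[0,1]$ equal to $0$ on $X\setminus\mathcal D$ and to $1$ on $X\setminus\mathcal C$. Thus, for $x\in X$,
$$
\ell(x)>0\ \Rightarrow\ x\in\mathcal D,\qquad \ell(x)<1\ \Rightarrow\ x\in\mathcal C.\tag{5}
$$
Choose also a smooth function $m\ge1+\|f\|+4|\langle\nabla\ell,f\rangle|$ on $\mathbb R^n$.

Let $\mathcal P_d$ be the set of polynomials $p$ of degree at most $d$ with $1/4<p<1/2$ and $|p'|<1$ on $[0,1]$. It is a nonempty open subset of $\mathbb R^{d+1}$. For $p\in\mathcal P_d$, define on $X\times\mathbb R^2$
$$
\mathcal I_p:\ \begin{cases}\dot x=f(x),\quad \dot s=m(x),\quad \dot z=-(\ln2)\,m(x)z, & \ell(x)<p(z)+2\{s\},\\[2pt] x^+=g(x),\quad s^+=0,\quad z^+=(1+z)/2, & \ell(x)\ge p(z)+2\{s\},\end{cases}\tag{6}
$$
with $\eta=(s,z)$ and $\eta_0=(0,1/2)$. The signal $\ell(x)$ is compared with a sawtooth, as in pulse-width modulation. The level of the sawtooth depends on $z$, a filtered record of past jumps.

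**Theorem 4.1** *Let $\mathcal H$ satisfy (A1) and (A2) and be forward complete from a compact set $K\subset X$ of dimension at most $d$. Then $\mathcal I_p$ is an implementation of $\mathcal H$ for every $p\in\mathcal P_d$, and the following hold for almost every $p\in\mathcal P_d$.*

*(i) $\mathcal I_p$ is robust for $K$.*

*(ii) $N_{\mathcal I_p}(\xi)\le d+1$ for every $\xi\in K$.*

*(iii) For each $(T,J)$ there are $L,\delta^*>0$ such that every $\xi\in K$ has a list of at most $d+1$ solutions of $\mathcal H$ from $\xi$ with this property. For $0<\delta\le\delta^*$, the $x$-component of each $\delta$-solution of $\mathcal I_p$ with horizon $(T,J)$ from $(\xi,\eta_0)+\delta\mathbb B$ is within $L\delta$ of an initial piece of a member of the list.*

*(iv) If $f$ and $g$ are smooth and $K$ is a smooth submanifold, possibly with boundary, then robustness is linear. That is, for each $(T,J)$ there is $L$ such that $\mathcal I_p$ satisfies (R) for $K\times\{\eta_0\}$ with $\varepsilon=L\delta$, for all small $\delta$.*

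By Section 3, the number $d+1$ cannot be reduced, whatever additional states are used. The proof occupies the rest of this section, under the hypotheses of the theorem.

### 4.2. Noise-free and perturbed solutions

The jump set of (6) is closed, since $s\mapsto\{s\}$ is lower semicontinuous. We obtain a closed extension $\mathcal R_p$ of $\mathcal I_p$ by allowing flow whenever $\ell(x)\le p(z)+2\{s\}$ or $s\in\mathbb Z$.

From a state with integer $s$, let *step 1* be a jump, and let *step 0* be a flow until $s$ has increased by one. Step 0 halves $z$ and applies to $x$ the time-one map of the bounded vector field $f/m$. Both steps are defined for all $x$ and are locally Lipschitz.

For a finite binary word $w=w_1\cdots w_k$, let $\phi_{w,\xi}$ be the arc from $(\xi,\eta_0)$ that executes the steps $w_1,\dots,w_k$, ignoring the inequalities in (6). By Gronwall's inequality, $\xi\mapsto\phi_{w,\xi}$ is Lipschitz on $K$. Let $F_w(\xi)$ be the final value of $\ell(x)$ along this arc. The final value of $z$ is, in binary notation,
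$$
z_w=0.w_k\cdots w_11.
$$
The functions $F_w$ are locally Lipschitz and independent of $p$, and the numbers $z_w$ are pairwise distinct. Put $c_w=p(z_w)$ and
$$
E_w(\xi)=\max_{ua}\,(-1)^a\big(F_u(\xi)-c_u\big).\tag{7}
$$
Here $ua$ ranges over the nonempty prefixes of $w$, including $w$, and $a\in\{0,1\}$ is the last letter of the prefix. For the empty word put $E_w=-1$.

**Lemma 4.2** *Let $p\in\mathcal P_d$ and $\xi\in X$.*

*(a) The compact solutions of $\mathcal R_p$ from $(\xi,\eta_0)$ are the initial pieces of the arcs $\phi_{w,\xi}$ with $E_w(\xi)\le0$. If $E_w(\xi)<0$, then $\phi_{w,\xi}$ solves $\mathcal I_p$.*

*(b) If $E_w(\xi)\le1/4$, the $x$-component of $\phi_{w,\xi}$ solves $\mathcal H$.*

*(c) $\mathcal I_p$ is an implementation, and $\mathcal I_p$ and $\mathcal R_p$ are forward complete from $K\times\{\eta_0\}$.*

**Proof.** The state $z$ stays in $(0,1)$. During flows,
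$$
\Big|\frac{d}{ds}\ell(x)\Big|\le\frac14,\qquad\Big|\frac{d}{ds}\big(\ell(x)-p(z)\big)\Big|\le\frac14+\ln2<1.\tag{8}
$$
If $E_w(\xi)\le1/4$, each step 1 starts with $\ell>0$. Each step 0 starts with $\ell<3/4$, and so keeps $\ell<1$. Thus (b) follows by induction from (5) and (A1).

Now consider a state with integer $s$. A jump is allowed exactly when $\ell\ge p(z)$. If $\ell>p(z)$, a flow would immediately leave the flow set of $\mathcal R_p$. If $\ell\le p(z)$, then (8) gives $\ell<p(z)+2\{s\}$ strictly between this integer and the next. In that case step 0 is allowed in $\mathcal R_p$, and no jump can interrupt it. In $\mathcal I_p$, step 0 is allowed exactly when $\ell<p(z)$. This proves (a) and the uniqueness of maximal solutions of $\mathcal I_p$.

Each maximal solution of $\mathcal I_p$ or $\mathcal R_p$ executes an infinite word. If it is not complete, then $s\to\infty$ in finite time. In that case $x$ is unbounded and cannot be continued. Hence the $x$-component is always maximal for $\mathcal H$, which gives (c). $\Box$

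**Lemma 4.3** *Fix $p\in\mathcal P_d$ and $(T,J)$. There are $M,L,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $\xi\in K$, and let $\phi$ be a $\delta$-solution of $\mathcal I_p$ with horizon $(T,J)$ from $(\xi,\eta_0)+\delta\mathbb B$. Then there is a word $w$ of length at most $M$ such that $E_w(\xi)\le L\delta$ and $\phi$ is within $L\delta$ of an initial piece of $\phi_{w,\xi}$.*

**Proof.** The constants in $O(\delta)$ below are independent of $\xi$ and $\phi$. By Lemma 2.2 applied to $\mathcal R_p$, for small $\delta$ the true and measured states lie in a fixed compact subset of $\mathbb R^n\times\mathbb R\times(0,1)$.

On each segment, $s$ starts in $[-\delta,\delta]$ and $\dot s\ge1/2$. Taking $s$ as the independent variable,
$$
\frac{dx}{ds}=\frac{f(x)}{m(x)}+O(\delta),\qquad\frac{dz}{ds}=-z\ln2+O(\delta),\qquad\frac{dt}{ds}=\frac1{m(x)}+O(\delta).\tag{9}
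$$
As in (8), $v=\ell(x)-p(z)$ satisfies $|dv/ds|\le1$ for small $\delta$.

Let $\sigma$ be the final value of $s$ on a segment. Say that the segment *passes* the integer $k\ge0$ if $\sigma>k+2\delta$. In that case the flow condition holds at $s=k+2\delta$, where the measured value of $s$ lies in $[k+\delta,k+3\delta]$. Therefore
$$
v(k+2\delta)\le O(\delta).\tag{10}
$$

Suppose that the segment ends with a jump, at a measured value $\tilde\sigma$ of $s$, and put $k=\lfloor\tilde\sigma\rfloor$. The jump condition gives $\{\tilde\sigma\}\le3/8$. Since $\tilde\sigma\ge-2\delta$, this forces $k\ge0$. Also $\sigma\ge k-\delta$, and the jump condition gives
$$
v(\sigma)\ge2(\sigma-k)-O(\delta).
$$
If the segment passes $k$, then (10) gives $v(\sigma)\le(\sigma-k)+O(\delta)$, so $\sigma-k=O(\delta)$. Otherwise $|\sigma-k|\le2\delta$. In both cases,
$$
\sigma=k+O(\delta),\qquad v(\sigma)\ge-O(\delta).\tag{11}
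$$
The segment passes $0,\dots,k-1$, and we assign to it the word $0^k1$.

To the last segment we assign $0^k$, where $k$ is the number of integers that it passes. For this segment, $-\delta\le\sigma\le k+2\delta$.

Let $w$ be the concatenation of the assigned words. Its length is bounded, because $s$ and the number of jumps are bounded. Stop the last segment of $\phi_{w,\xi}$ when $s$ reaches the point of $[0,k]$ nearest to $\sigma$. The ranges of $s$ on corresponding segments of the two arcs then differ by $O(\delta)$.

Apply Gronwall's inequality to (9), one segment at a time, using the Lipschitz continuity of the jump map. It shows that $x$, $z$ and the elapsed time, as functions of $s$, differ by $O(\delta)$ between the two arcs. Since the velocities are bounded, the arcs are at distance $O(\delta)$. Finally, (10) and (11) give $E_w(\xi)\le O(\delta)$. $\Box$

### 4.3. Choice of the polynomial

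**Lemma 4.4** *The following hold for almost every $p\in\mathcal P_d$.*

*(a) For each $\xi\in K$, at most $d$ words $u$ satisfy $F_u(\xi)=c_u$.*

*(b) For each word $w$, the set $K_w=\{\xi\in K:E_w(\xi)\le0\}$ is the closure of $\{\xi\in K:E_w(\xi)<0\}$.*

*(c) Under the hypotheses of Theorem 4.1(iv), for each $w$ there is $L_w$ such that, for all small $\varepsilon>0$, every $\xi\in K$ with $E_w(\xi)\le\varepsilon$ is within $L_w\varepsilon$ of $K_w$.*

**Proof.** For a finite set $U$ of words, write $F_U=(F_u)_{u\in U}$ and $c_U=(c_u)_{u\in U}$. If $|U|\le d+1$, the linear map $p\mapsto c_U$ from $\mathbb R^{d+1}$ to $\mathbb R^U$ is onto, because the $z_u$ are distinct. Hence excluding a null set of values of $c_U$ excludes a null set of polynomials. We make countably many such exclusions.

(a) If $|U|=d+1$, then $F_U(K)$ is a Lipschitz image of $K$, so it is null in $\mathbb R^{d+1}$. Exclude $c_U\in F_U(K)$.

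(b) Let $1\le|U|\le d$ and $\nu\in\{-1,1\}^U$. Let $B$ be an open ball, with rational center and radius, that meets $K$. Define
$$
\mu(c)=\inf_{\xi\in K\cap B}\ \max_{u\in U}\ \nu_u\big(F_u(\xi)-c_u\big),\qquad c\in\mathbb R^U.
$$
This function is continuous, and $\mu(c+t\nu)=\mu(c)-t$. Its zero set meets each line parallel to $\nu$ exactly once, so it is null by Fubini's theorem. Exclude all these zero sets.

Now let $\xi\in K_w$ with $E_w(\xi)=0$. Let $U$ index the terms of (7) that vanish at $\xi$, and let $\nu$ consist of their signs $(-1)^a$. By (a), $|U|\le d$. Take $B\ni\xi$ so small that the other terms are negative on $B$. Then $\mu(c_U)\le0$, and therefore $\mu(c_U)<0$. Thus $E_w<0$ somewhere in $K\cap B$. Since $B$ can be arbitrarily small, (b) follows.

(c) The $F_u$ are now smooth. By Sard's theorem, we may assume that whenever $1\le|U|\le d$, the vector $c_U$ is a regular value of the restrictions of $F_U$ to the manifold interior of $K$ and to its boundary.

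Let $\xi_0\in K_w$. The terms of (7) that vanish at $\xi_0$ are then part of a smooth coordinate system on $K$ near $\xi_0$. At a boundary point, this system can be chosen so that another coordinate defines the boundary. For $\xi$ near $\xi_0$ with $E_w(\xi)\le\varepsilon$, replace by zero those of these terms that are positive, and keep all other coordinates. This moves $\xi$ by $O(\varepsilon)$ to a point of $K_w$.

Finitely many such neighborhoods cover $K_w$. On the rest of $K$, the function $E_w$ has a positive lower bound. This proves (c). $\Box$

**Proof of Theorem 4.1.** The first assertion is Lemma 4.2(c). Let $p$ be as in Lemma 4.4. Fix $(T,J)$, and take $M,L,\delta_0$ from Lemma 4.3.

(i) Let $\phi$, $\xi$ and $w$ be as in Lemma 4.3. Only finitely many words occur, and $K$ is compact. Therefore $E_w(\xi)\le L\delta$ forces $|\xi|_{K_w}$ to be uniformly small when $\delta$ is small. By Lemma 4.4(b), $\xi$ is then close to some $\xi'\in K$ with $E_w(\xi')<0$. The arc $\phi_{w,\xi'}$ solves $\mathcal I_p$, and $\phi$ is within $L\delta+O(\|\xi-\xi'\|)$ of one of its initial pieces. This proves (R).

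(ii) The words with $E_w(\xi)\le0$ form a subtree of the binary tree. A word $u$ has two children in this subtree only if $F_u(\xi)=c_u$. By Lemma 4.4(a), the subtree has at most $d$ branching points, hence at most $d+1$ infinite branches. These branches give all the maximal solutions of $\mathcal R_p$ from $(\xi,\eta_0)$. Now apply (3).

(iii) For each set $U$ of $d+1$ words of length at most $M$, the function $\max_{u\in U}|F_u-c_u|$ has a positive minimum on $K$. Choose $\delta^*\le\delta_0$ so that $L\delta^*$ is smaller than $1/4$ and than these finitely many minima.

For each $\xi\in K$, the words of length at most $M$ with $E_w(\xi)\le L\delta^*$ form a tree. It branches at $u$ only if $|F_u(\xi)-c_u|\le L\delta^*$, so it has at most $d+1$ leaves. Take as the list the $x$-components of the arcs $\phi_{w,\xi}$ for these leaves. Lemmas 4.2(b) and 4.3 give the claim.

(iv) In the proof of (i), Lemma 4.4(b) and (c) allow us to take $\|\xi-\xi'\|=O(\delta)$. $\Box$

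The same $p$ works for any prescribed countable family of sets $K$ of dimension at most $d$. In particular, if $\mathcal H$ is forward complete from all of $X$, almost every $p\in\mathcal P_n$ gives at most $n+1$ outcomes at every point of $X$.

If $K$ is a single point, one may take $d=0$, and almost every constant $p\in(1/4,1/2)$ gives a unique outcome. After an arbitrarily small enlargement of the flow set, this applies to the problematic initial conditions in both examples of [3].

## 5. Robustness of static implementations

### 5.1. Generic switching functions

Assume (A1) and (A2). Let $\mathcal G$ be the set of smooth $h:\mathbb R^n\to\mathbb R$ that are negative on $\overline{X\setminus\mathcal D}$ and positive on $\overline{X\setminus\mathcal C}$. Give it the topology of uniform convergence of all derivatives on compact sets. It contains $\ell-1/2$ and is a $G_\delta$ subset of a Fréchet space, so generic properties hold on a dense subset of $\mathcal G$.

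For $h\in\mathcal G$, define
$$
\mathcal H_h=(X\cap\{h\le0\},f,X\cap\{h\ge0\},g),\qquad
\mathcal I_h=(X\cap\{h<0\},f,X\cap\{h\ge0\},g).
$$
The solutions of both systems solve $\mathcal H$ and can be continued from every point of $X$. Their maximal solutions are therefore complete or escape in finite time, and so are maximal for $\mathcal H$. Thus $\mathcal I_h$ is a static implementation of $\mathcal H$ with closed extension $\mathcal H_h$. In the terminology of [3], it is the jumping-first implementation of $\mathcal H_h$.

**Theorem 5.1** *Let $\mathcal H$ satisfy (A1) and (A2) and be forward complete from a compact set $K\subset X$ of dimension at most $d$. Suppose that no solution from $K$ visits a point of $\mathcal C\cap\mathcal D$ twice. Then, for generic $h\in\mathcal G$, the implementation $\mathcal I_h$ is robust for $K$, and $N_{\mathcal I_h}(\xi)\le2^d$ for every $\xi\in K$.*

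By Proposition 3.3, the hypothesis on repeated visits cannot be omitted and $2^d$ is optimal. For stability, that hypothesis is not needed.

**Theorem 5.2** *Let $\mathcal H$ satisfy (A1) and (A2). For generic $h\in\mathcal G$, the following holds for every compact set $A$ and every continuous $\beta\in\mathcal{KL}$. If all solutions of $\mathcal I_h$ satisfy*
$$
|\phi(t,j)|_A\le\beta(|\phi(0,0)|_A,t+j),\tag{12}
$$
*then so do all solutions of $\mathcal H_h$.*

Since $\mathcal H_h$ satisfies the hybrid basic conditions, the robust stability and converse Lyapunov theorems of [1, Ch. 7] then apply.

### 5.2. Proofs

Write $\dot h=\langle\nabla h,f\rangle$ and
$$
Z_h=\{x\in X:h(x)=0,\ \dot h(x)\le0\}.
$$
The system $\mathcal H_h$ can flow from a point with $h=0$ only if that point is in $Z_h$. Hence a choice between flowing and jumping occurs only in $Z_h$, and solutions that avoid $Z_h$ solve $\mathcal I_h$.

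Call a solution *consistent* if there is no point from which it both flows and jumps.

**Lemma 5.3** *Let $K$ be any subset of $X$. For generic $h$, every consistent compact solution of $\mathcal H_h$ from $K$ is a limit of solutions of $\mathcal I_h$ from $K$.*

**Proof.** *Step 1.* Let $\phi$ be a consistent compact solution of $\mathcal H_h$. We find $h'$ arbitrarily near $h$ such that $\phi$ solves $\mathcal H_{h'}$ and avoids $Z_{h'}$.

Let $\Phi$ be the set of points from which $\phi$ flows, and let $B$ be the rest of its range. The finite set $B$ consists of the points from which $\phi$ jumps, and possibly its final point.

For $b\in B\setminus\overline\Phi$, put $\psi=1$ near $b$. If $b\in B\cap\overline\Phi$, some segment of positive duration contains $b$, and each such segment meets $b$ only at its end. Hence $f(b)\ne0$, and the points of $\Phi$ near $b$ lie just before $b$ on its flow line. Put $\psi(x)=\langle f(b),x-b\rangle$ near such a point; this is negative on $\Phi$ near $b$. Using cutoff functions, join these local definitions to the constant $-1$ near the rest of the range. We obtain a smooth, compactly supported $\psi$ with $\psi<0$ on $\Phi$.

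For small $\lambda>0$, the function $h'=h+\lambda\psi$ belongs to $\mathcal G$ and has the following properties.

* It is negative on $\Phi$.
* At $b\in B\setminus\overline\Phi$ it is nonzero, and it is positive if $\phi$ jumps from $b$.
* At $b\in B\cap\overline\Phi$ it equals $h(b)$. If this value is zero, then $\dot h(b)\ge0$, so $\langle\nabla h'(b),f(b)\rangle\ge\lambda\|f(b)\|^2>0$.

Thus $h'$ is as required.

*Step 2.* Let $\phi$ be a compact solution of $\mathcal H_h$ that avoids $Z_h$. On each segment, $h<0$ before the final instant. If the segment ends with a jump, then $h>0$ along its flow line immediately after that instant. Consequently, the first time at which a nearby flow line reaches $\{h'\ge0\}$ tends to the duration of the segment, as the starting points converge and $h'\to h$. For the last segment, the lower limit of this time is at least its duration, and we stop at the smaller of the two.

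By induction over the segments, for $h'$ near $h$ there is a solution of $\mathcal H_{h'}$ with the same initial point, which tends to $\phi$ as $h'\to h$. It avoids $Z_{h'}$, since $\max\{|h|,\dot h\}$ has a positive lower bound near the range of $\phi$.

*Step 3.* The compact solutions of $\mathcal H$ from $K$ form a separable space, since they are continuously parametrized by their initial points and durations. For each set $O$ in a countable base of this space, let $W_O$ be the set of $h$ such that some $\phi\in O$ solves $\mathcal H_h$ and avoids $Z_h$.

By Step 2, $W_O$ is open, so its boundary is closed and nowhere dense. Let $h$ lie outside all these boundaries. If $O$ contains a consistent solution of $\mathcal H_h$, Step 1 gives $h\in\overline{W_O}$, and hence $h\in W_O$. Thus $O$ contains a solution of $\mathcal I_h$. $\Box$

**Lemma 5.4** *Let $K\subset X$ be compact and of dimension at most $d$. For generic $h$ and every $\xi\in K$, at most $d$ points of $Z_h$ are reachable from $\xi$ by solutions of $\mathcal H_h$.*

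**Proof.** Suppose that $d+1$ distinct points of $Z_h$ are reachable from $\xi\in K$, and choose a solution ending at each. List the end points of the segments of these solutions in order, deleting repetitions. This gives distinct points $x_1,\dots,x_r$. Each $x_i$ is reached by flowing for a time $\tau_i\ge0$, either from $\xi$ or from $g(x_{i'})$ for some $i'<i$. If $f(x_i)=0$, take $\tau_i=0$.

Let $P=\{i:\tau_i>0\}$, and let $S$ index the $d+1$ chosen points. For $i\in P$, the point $x_i$ lies in $\{h\ge0\}$ and is reached by flowing in $\{h\le0\}$. Hence $h(x_i)=0$ and $\dot h(x_i)\ge0$. Therefore
$$
h(x_i)=0\quad(i\in P\cup S),\qquad\dot h(x_i)=0\quad(i\in P\cap S).\tag{13}
$$
These are $|P|+d+1$ equations in the unknown $\omega=(\xi,(\tau_i)_{i\in P})$.

There are countably many choices of $r$, of the predecessors $i'$, and of $P$ and $S$. Fix one. The $x_i$ are locally Lipschitz functions of $\omega$ that do not depend on $h$. Consider the open set of $\omega$ where they are defined and distinct, with $f(x_i)\ne0$ for $i\in P$. Cover it by countably many compact subsets $Q$, each so small that:

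* the sets $x_i(Q)$ are pairwise disjoint;
* for $i\in P$, there is a vector $v_i$ with $\langle v_i,f\rangle>0$ on $x_i(Q)$.

For each $Q$, the set of $h$ for which (13) has a solution $\omega\in Q$ with $\xi\in K$ is closed. It remains to show that this set has empty interior.

Take smooth functions $\chi_i$ with disjoint compact supports, equal to one near $x_i(Q)$, and consider
$$
h+\sum_{i\in P\cup S}a_i\chi_i+\sum_{i\in P\cap S}b_i\chi_i\langle v_i,\cdot\rangle .
$$
For this function, the equations (13) determine first the $b_i$ and then the $a_i$ as Lipschitz functions of $\omega\in Q$. Thus the parameters $(a,b)\in\mathbb R^{|P|+d+1}$ that admit a solution lie in a Lipschitz image of a bounded subset of $K\times\mathbb R^{|P|}$. This image is null (Appendix B), so it omits arbitrarily small parameters. $\Box$

**Proof of Theorem 5.1.** Let $h$ satisfy Lemmas 5.3 and 5.4. By hypothesis, every solution from $K$ is consistent.

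Suppose that (R) fails. Then there are $\delta_i$-solutions of $\mathcal I_h$ from $K+\delta_i\mathbb B$, with $\delta_i\to0$ and a common horizon, that stay a fixed distance away from all solutions of $\mathcal I_h$ from $K$. By Lemma 2.2, a subsequence converges to a solution of $\mathcal H_h$ from $K$. This contradicts Lemma 5.3.

Two distinct maximal solutions of $\mathcal H_h$ from $\xi$ agree until one jumps and the other flows, at some point of $Z_h\subset\mathcal C\cap\mathcal D$. The second solution never returns to this point. Hence a maximal solution is determined by the set of points of $Z_h$ from which it jumps. By Lemma 5.4 there are at most $2^d$ such sets, and (3) applies. $\Box$

**Proof of Theorem 5.2.** Let $h$ satisfy Lemma 5.3 with $K=X$. By continuity, (12) holds at the final point of every consistent compact solution of $\mathcal H_h$. All solutions below are solutions of $\mathcal H_h$.

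First, if $b$ is reachable from $a$, it is reachable by a consistent solution. Choose a solution from $a$ to $b$ with the fewest jumps, and cut each segment at its first visit to its end point. Distinct segments are disjoint, since otherwise a portion containing a jump could be deleted. So this solution is consistent. Since $\beta(0,\cdot)=0$, only points of $A$ are reachable from $A$.

Second, suppose that some solution visits a point $x$ twice. Choose a nontrivial solution from $x$ to $x$ with the fewest jumps. If it has no jumps, its repetitions are consistent.

Otherwise, join its last and first segments to form a cycle. Distinct segments of the cycle are disjoint. If not, the cycle would split into two cycles with fewer jumps, one of which contains $x$. A segment that visits its end point more than once covers an equilibrium or a whole closed orbit of $f$. Such a segment does not contain $x$, by minimality, so we may cut it at the first of these visits. The repetitions of the resulting cycle are consistent.

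In both cases there are consistent solutions from $x$ to $x$ with $t+j$ arbitrarily large. Then (12) gives $x\in A$.

Finally, a compact solution is either consistent or visits some point twice. In the second case it reaches $A$ and ends in $A$. In either case, (12) holds at its final point. $\Box$

## 6. Conclusions

Under (A1), overlap and forward completeness, a hybrid control system can be implemented robustly for any prescribed compact set. Discontinuous dependence on the initial condition cannot always be removed. It can, however, be reduced to at most $d+1$ outcomes at each point of a set of dimension $d$, and on bounded horizons each outcome is approximated by noise-free solutions of the implementation. Two additional scalar states achieve this optimum. Static implementations may require $2^d$ outcomes or fail to be robust, although their uniform global asymptotic stability is generically robust.

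The noise level in Theorems 4.1 and 5.1 depends on the horizon, as in Definition 2.1. The results do not certify a particular polynomial or switching function. The existence of perturbed solutions for a prescribed measurable noise is a separate problem, studied in [16].

## References

[1] R. Goebel, R. G. Sanfelice, A. R. Teel, Hybrid Dynamical Systems: Modeling, Stability, and Robustness, Princeton University Press, 2012.

[2] R. Goebel, A. R. Teel, Solutions to hybrid inclusions via set and graphical convergence with stability theory applications, Automatica 42 (2006) 573–587.

[3] A. Baños, M. A. Davó, C. D. Cánovas, On the robustness of hybrid control systems to measurement noise and actuator disturbances, arXiv:1711.09374 (2017).

[4] L. Tavernini, Differential automata and their discrete simulators, Nonlinear Analysis 11 (1987) 665–683.

[5] M. Broucke, A. Arapostathis, Continuous selections of trajectories of hybrid systems, Systems & Control Letters 47 (2002) 149–157.

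[6] C. Cai, R. Goebel, A. R. Teel, Relaxation results for hybrid inclusions, Set-Valued Analysis 16 (2008) 733–757.

[7] B. Altın, R. G. Sanfelice, Solutions and reachable sets of hybrid dynamical systems: semicontinuous dependence on initial conditions, time, and perturbations, arXiv:2103.14276 (2021).

[8] P. Collins, Semantics and computability of the evolution of hybrid systems, SIAM Journal on Control and Optimization 49 (2011) 890–925.

[9] R. G. Sanfelice, R. Goebel, A. R. Teel, Generalized solutions to hybrid dynamical systems, ESAIM: COCV 14 (2008) 699–724.

[10] E. D. Sontag, Clocks and insensitivity to small measurement errors, ESAIM: COCV 4 (1999) 537–557.

[11] M. Farber, Instabilities of robot motion, Topology and its Applications 140 (2004) 245–266.

[12] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran, List and certificate complexities in replicable learning, in: Advances in Neural Information Processing Systems 36, 2023.

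[13] A. Joffe, On a set of almost deterministic $k$-independent random variables, Annals of Probability 2 (1974) 161–162.

[14] M. K. Fort, Points of continuity of semi-continuous functions, Publicationes Mathematicae Debrecen 2 (1951) 100–102.

[15] M. Golubitsky, V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.

[16] W. P. M. H. Heemels, R. Postoyan, P. Bernard, K. J. A. Scheres, R. G. Sanfelice, Solution concepts and existence results for hybrid systems with continuous-time inputs, arXiv:2601.11205 (2026).

[17] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941.

[18] W. Kulpa, The Poincaré–Miranda theorem, American Mathematical Monthly 104 (1997) 545–550.

## Appendix A. Solutions and basic properties

We use the solution concept of [3]. A *hybrid arc* $\phi$ is defined on a union of sets $[t_j,t_{j+1}]\times\{j\}$, with $0=t_0\le t_1\le\cdots$, and is locally absolutely continuous in $t$. The last interval, if there is one, may be open on the right. The arc solves (1) if $\phi(0,0)\in\mathcal C\cup\mathcal D$ and:

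* $\dot\phi=f(\phi)$ almost everywhere, and $\phi(t,j)\in\mathcal C$ for all $t\in[t_j,t_{j+1})$;
* at each jump, $\phi(t_{j+1},j)\in\mathcal D$ and $\phi(t_{j+1},j+1)=g(\phi(t_{j+1},j))$.

It *flows from* the points $\phi(t,j)$ with $t<t_{j+1}$. A solution is *maximal* if it cannot be extended, and *complete* if its domain is unbounded. A system is *forward complete* from $K$ if all its maximal solutions from $K$ are complete.

Two arcs $\phi$ and $\phi'$ are *$(T,J,\varepsilon)$-close* if, for each $(t,j)\in\operatorname{dom}\phi$ with $t\le T$ and $j\le J$, there is $(t',j)\in\operatorname{dom}\phi'$ with $|t-t'|<\varepsilon$ and $\|\phi(t,j)-\phi'(t',j)\|<\varepsilon$, and the same holds with the arcs exchanged. Compact arcs with $\rho<\varepsilon$ are $(T,J,\varepsilon)$-close for all $(T,J)$.

**Proof of Lemma 2.2.** Pass to a subsequence along which the number of jumps is constant, the initial points converge to a point of $K$, and the durations converge to numbers $\tau_j$.

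Suppose that the segments before the $j$th converge to those of a solution, and that the $j$th segments start at points converging to the next state $a$ of that solution. Let $[0,t^*)$ be the maximal interval of the solution of $\dot x=f(x)$ from $a$. By Gronwall's inequality, the $j$th segments approach this flow line uniformly on compact subintervals, as far as they are defined. Hence the flow line lies in the closed flow set on $[0,\min\{\tau_j,t^*\})$.

Forward completeness excludes $t^*\le\tau_j$, so the $j$th segments converge. If a jump follows, their limiting end point $b$ lies in the closed jump set, and the next starting points converge to $g(b)$. Induction completes the proof. $\Box$

**From (R) to Definition 2.1.** Suppose that a system satisfies (R), and that it and a closed extension of it are forward complete from $K$. This is the situation in Theorems 4.1 and 5.1. Restrict a maximal $\delta$-solution to $t\le T$ and $j\le J$. For small $\delta$, Lemma 2.2 bounds all its initial pieces uniformly. If its last interval is open on the right, we can therefore add the end point by continuity. Applying (R) with $\varepsilon/2$ then gives Definition 2.1.

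If the perturbed solution is complete, the nominal solution can also be taken maximal. It suffices to use the horizon $(T+1,J+1)$ with $\varepsilon<1$.

## Appendix B. Results from topology and measure theory

*Lebesgue's covering theorem* [17]. If finitely many closed sets cover a $d$-dimensional cube and none meets two opposite faces, then some point belongs to at least $d+1$ of them.

*Poincaré–Miranda theorem* [18]. Let $u_1,\dots,u_d$ be continuous on $[0,1]^d$, with $u_i\le0$ on the face $y_i=0$ and $u_i\ge0$ on the face $y_i=1$. Then they have a common zero.

*Sard's theorem* [15]. The critical values of a smooth map from a manifold to $\mathbb R^k$ form a null set.

*Hausdorff measure.* Lipschitz maps preserve sets of zero $k$-dimensional Hausdorff measure, and in $\mathbb R^k$ these are the Lebesgue null sets. If $K$ has dimension at most $d$, then $K\times[0,1]^k$ has dimension at most $d+k$. To see this, cover $K$ by sets of diameter at most $r_i\le1$ with $\sum r_i^{d+1}$ small. The product of each such set with the cube is covered by $O(r_i^{-k})$ sets of diameter $O(r_i)$.
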